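# On Knowledge Compilation up to Isomorphism for Two-Variable First-Order Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The grounding of a two-variable first-order sentence over $n$ elements can require DNNF size $2^{\Omega(n)}$. We ask how much of this cost survives symmetry breaking. That is, a circuit must accept only models of the sentence, and at least one from each isomorphism class. For a fixed sentence in Scott normal form, the worst case is governed by the number $m$ of existential conjuncts. For every $m\ge3$, some sentence still requires DNNF size $2^{\Omega(n^{1-2/m})}$. Conversely, every such sentence has a d-DNNF of polynomial size if $m\le2$, of size $2^{O(n^{1-2/m})}$ if $m\ge4$ is even, and of size $2^{O(n^{1-2/m}\log^4 n)}$ if $m\ge3$ is odd. These circuits can be built within the same bounds, and any model can be relabelled into an accepted one in polynomial time.

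## 1 Introduction

A knowledge compiler translates a theory into a circuit on which reasoning is cheap, such as a circuit in decomposable negation normal form (DNNF) or its deterministic variant (d-DNNF) [11, 12]. Meng et al. [17] studied this task for groundings of the two-variable fragment $\mathbf{FO}^2$. They gave a compiler that exploits the symmetry of the domain. They also proved that the sentence
$$\Gamma_P=\forall x\exists y\,P(x,y)\ \wedge\ \forall x\exists y\,P(y,x)$$
requires DNNF size $2^{\Omega(n)}$ over $n$ elements.

Their proof uses the fact that the smallest models of $\Gamma_P$ are the $n!$ permutations. Up to isomorphism, however, these models are simple, since each cycle can be placed on consecutive elements. This suggests a question: *is the exponential cost caused by the models themselves, or by having to accept all their labellings?*

To answer it, we let the compiler add any symmetry-breaking constraint for the permutations of the domain. The resulting circuit no longer preserves model counts or evidence about named elements. It does contain a model with a given isomorphism-invariant property exactly when the sentence has one of that size. This is the guarantee needed when searching for combinatorial objects or listing finite models up to isomorphism.

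We prove a lower bound and an essentially matching upper bound. For sentences in Scott normal form with $m$ existential conjuncts, they are as follows.

| Existential conjuncts | d-DNNF size, every sentence | DNNF size, some sentence |
|---|---|---|
| $m\le 2$ | $n^{O(1)}$ | |
| $m\ge4$ even | $2^{O(n^{1-2/m})}$ | $2^{\Omega(n^{1-2/m})}$ |
| $m\ge3$ odd | $2^{O(n^{1-2/m}\log^4n)}$ | $2^{\Omega(n^{1-2/m})}$ |

Thus symmetry breaking always removes the exponential barrier, and it makes $\Gamma_P$ polynomial. From three existential conjuncts on, there are sentences for which no choice of representatives gives polynomial size.

Section 3 fixes the definitions, and Section 4 proves the lower bound. Section 5 gives the compiler, using a labelling result for bounded-degree graphs that is proved in Section 6. Section 7 derives consequences for arbitrary $\mathbf{FO}^2$ sentences and for the benchmarks of [17].

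## 2 Related Work

The closest work is [17], where the circuit must be equivalent to the grounding. Bart et al. [6] use symmetry in compilation by adding renaming operations to decision diagrams. We keep the standard target languages instead. Symmetry-breaking predicates go back to Crawford et al. [8]. Recent work constructs them for graphs and finite models [7, 10] and studies the complexity of breaking all symmetries [5]. We know of no earlier bounds on the DNNF size of first-order groundings under the best possible symmetry breaking.

Our lower bound starts from the observation, used by Jerrum and Snir [14], that a gate in a monotone circuit for matchings determines the points matched below it. We need to bound the number of matchings in a circuit of subexponential size. A related extremal problem, on maximal chains in set systems, arises in space–time tradeoffs [4, 9].

The exponent $1-2/m$ is familiar from universal graphs. Alon and Capalbo [1] showed that $O(n^{2-2/m})$ edges suffice to contain every $n$-vertex graph of maximum degree $m$, matching a counting bound. From them we take the idea of covering each edge twice by simple subgraphs and giving each subgraph a coordinate. Alon et al. [2] combine such coordinates with unicyclic decompositions and rounding. The optimal constructions there use expanders and spare vertices, whereas we need small cuts and must use every label exactly once. We obtain this by adapting the necklace-splitting algorithm of Alon and Graur [3]. Our treatment of mutual witnesses resembles the invertible message types and chromatic structures of Pratt-Hartmann [19].

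## 3 Preliminaries

Logarithms are binary. The sentence is always fixed, and implicit constants may depend on it.

### 3.1 Two-Variable Logic and Types

Sentences may use unary and binary predicates and equality, but no constants or function symbols. A sentence in *Scott normal form* (SNF) is
$$\Gamma=\forall x\forall y\,\phi(x,y)\ \wedge\bigwedge_{k\in[m]}\forall x\exists y\,\psi_k(x,y),$$
with $\phi$ and all $\psi_k$ quantifier-free. We identify structures on $\Delta=\{0,\dots,n-1\}$ with assignments to the ground atoms. A pair $(a,k)\in\Delta\times[m]$ is a *requirement*, and $b$ is a *witness* for it if $\psi_k(a,b)$ holds.

The *unary type* of $a$ gives the values of the atoms mentioning only $a$. For $a\ne b$, the *binary type* of $(a,b)$ gives the values of $E(a,b)$ and $E(b,a)$ for all binary predicates $E$. We fix a linear order on the unary types and one on the binary types.

### 3.2 Knowledge Compilation

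A *DNNF* is an $\wedge,\vee$-circuit over literals and constants in which the children of each $\wedge$-gate have disjoint sets of variables. It is a *d-DNNF* if the children of each $\vee$-gate are pairwise inconsistent. An *FBDD* is a binary decision diagram that tests each variable at most once on each path. It can be rewritten as a d-DNNF of linear size [12].

**Definition 1.** A circuit *encodes $(\Gamma,\Delta)$ up to isomorphism* if all its satisfying assignments are models of $\Gamma$, and every model of $\Gamma$ on $\Delta$ is isomorphic to one of them.

Equivalently, the circuit computes the conjunction of the grounding with a constraint that retains at least one structure from each isomorphism class.

**Problem.** Fix $\Gamma$. Given $n$, construct a small d-DNNF that encodes $(\Gamma,\Delta)$ up to isomorphism.

## 4 Hardness of Compilation up to Isomorphism

Consider the SNF sentence
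$$\Gamma_m=\forall x\forall y\bigwedge_{k\in[m]}\big(E_k(x,y)\to E_k(y,x)\big)\ \wedge\bigwedge_{k\in[m]}\forall x\exists y\,E_k(x,y).$$

**Theorem 2.** *For every $m\ge3$, every DNNF that encodes $(\Gamma_m,\Delta)$ up to isomorphism has size $2^{\Omega(n^{1-2/m})}$.*

We use two transformations of Darwiche [11]. *Minimization* keeps the satisfying assignments with the fewest true variables, and *forgetting* quantifies a set of variables existentially. Each turns a DNNF into a DNNF whose size is polynomial in the original size and the number of variables. We also need that a small DNNF contains few matchings.

**Lemma 3.** *Let $X$ be a set of size $\nu$. Let $D$ be a DNNF with $s$ nodes and fan-in at most two, whose variables are subsets of $X$ of size one or two. Suppose that the true variables of every satisfying assignment partition $X$. Then $D$ has at most $(32t)^{\nu/2}$ satisfying assignments, where $t=\lceil\log(s+1)\rceil$.*

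*Proof.* A *certificate* is a tree obtained from the output by following all children of each $\wedge$-gate and one child of each $\vee$-gate, without reaching the constant $0$. By decomposability, no variable occurs in it twice. Setting exactly its positive leaves to true therefore satisfies $D$, so these leaves partition $X$. Every satisfying assignment satisfies some certificate. Its true variables are then exactly the positive leaves, since both sets partition $X$.

For a node $g$ of a certificate, let $X_g$ be the union of the positive leaves below $g$. This set does not depend on the certificate. Indeed, substituting the subtree at $g$ from another certificate again gives a partition of $X$.

Fix a certificate. The *weight* of a node is the total size of the undeleted positive leaves below it. While the root has weight at least $t$, record a lowest node of weight at least $t$ and delete the leaves below it. Each recorded node has weight at most $2t$. We obtain a sequence $g_1,\dots,g_r$ with $r\le\nu/t$, and there are at most $(s+1)^{\nu/t}\le2^\nu$ such sequences.

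The sequence determines a partition of $X$ into the sets $X_{g_i}\setminus\bigcup_{j<i}X_{g_j}$ and a remainder. Every part has at most $2t$ elements, and every true variable lies within one part. A part $Y$ has at most $2^{|Y|}|Y|^{|Y|/2}\le(8t)^{|Y|/2}$ partitions into singletons and pairs: choose the smaller elements of the pairs, and then their partners. The total is at most $2^\nu(8t)^{\nu/2}$. ∎

*Proof of Theorem 2.* A model of $\Gamma_m$ has at least $mn$ true atoms, with equality exactly when each $E_k$ is the graph of an involution. Matching $\lfloor n/2\rfloor$ fixed elements into the others gives at least $\lceil n/2\rceil!\ge(n/2e)^{n/2}$ involutions for $n\ge6$. The models with $mn$ true atoms therefore form at least $(n/2e)^{mn/2}n^{-n}$ isomorphism classes.

A DNNF $C$ as in the theorem accepts a member of each class. Minimize $C$, forget the atoms $E_k(a,b)$ with $a>b$, and reduce the fan-in to two. The relations are symmetric, so forgetting merges no models. Identify each remaining atom $E_k(a,b)$ with the subset $\{(a,k),(b,k)\}$ of $\Delta\times[m]$. Lemma 3 gives
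$$(32t)^{mn/2}\ \ge\ (n/2e)^{mn/2}\,n^{-n},$$
where $t=O(\log|C|+\log n)$. Hence $t\ge n^{1-2/m}/(64e)$, which proves the theorem. ∎

## 5 d-DNNF Compilation up to Isomorphism

Define
$$B_m(n)=\begin{cases}\log n& m\le2,\\ n^{1-2/m}& m\ge4\text{ even},\\ n^{1-2/m}\log^4n& m\ge3\text{ odd}.\end{cases}$$

**Theorem 4.** *Fix an SNF sentence $\Gamma$ with $m$ existential conjuncts. In time $2^{O(B_m(n))}$ one can construct an FBDD, and hence a d-DNNF, that encodes $(\Gamma,\Delta)$ up to isomorphism. Given a model, an accepted isomorphic copy can be computed in polynomial time.*

The FBDD reads the structure once and remembers which requirements are waiting for witnesses. The difficulty is that two elements may witness each other, so that both requirements must be waiting when their pair is read. Such pairs form a graph of maximum degree $m$.

Section 5.1 states how this graph can be labelled so that few requirements wait at once. Section 5.2 schedules the pairs, and Section 5.3 defines the FBDD. Section 5.4 shows that it accepts a copy of every model.

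### 5.1 Layouts

For a graph $H$ on a subset of $\Delta$ and a set $U\subseteq\Delta$, let $\partial_HU$ be the set of elements of $U$ that have an $H$-neighbour outside $U$.

**Proposition 5.** *Fix $m\ge3$ and $M\ge1$. There is a number $p$, depending only on $m$, such that for every $n\ge2$ there are*

- *linear orders $\prec_1,\dots,\prec_p$ on $\Delta$, and*
- *for every $q\in[p]$ and nonempty initial segment $U$ of $\prec_q$, a family $\mathcal F_q(U)$ of $2^{O(B_m(n))}$ subsets of $\Delta$ that contains $\emptyset$ and is closed under taking subsets,*

*with the following property. Every graph $G$ of maximum degree at most $m$ has an edge partition $G_1,\dots,G_p$ such that, for any partition $V_1,\dots,V_M$ of its vertices and any disjoint intervals $I_1,\dots,I_M\subseteq\Delta$ with $|I_j|=|V_j|$, each $V_j$ can be labelled bijectively by $I_j$ so that*
$$\partial_{G_q}U\in\mathcal F_q(U)\quad\text{for all }q\text{ and }U.$$
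*The orders, the edge partition, the labelling and membership in the families are computable in polynomial time.*

Empty parts are allowed. The proof is in Section 6. For $m\le2$ we put $p=1$.

### 5.2 Profiles and Plans

Let $\chi=2(m+m^2)+1$.

**Definition 6 (Profile).** A *profile* consists of a unary type, a colour $c\in[\chi]$, and, for each $k\in[m]$, a value $c_k\in[\chi]\cup\{\bot\}$ and a number $p_k\in\{0,\dots,p\}$.

Informally, $c_k$ is the colour of the $k$-th witness, and $p_k$ says when to look for it. Let $M$ be the number of profiles, and order them first by unary type. Let $u$ be the number of unary types, and set
$$L=\lceil M\log(n+1)\rceil,\qquad\rho=3L+u,\qquad R=\{0,\dots,\rho-1\}.$$
The elements of $R$ are *reserved*. We assume $n\ge\rho$ and use decision trees for the finitely many other $n$.

**Definition 7 (Plan).** A *plan* is a list of $M$ nonnegative integers with sum $n-\rho$. It divides $\Delta\setminus R$ into consecutive intervals of these lengths and gives the $j$-th profile to the elements of the $j$-th interval.

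Read as a number in base $n+1$, a plan fits in $L$ bits. In a *default plan*, every element has $c=1$, $c_k=\bot$ and $p_k=0$ for all $k$. Such a plan is determined by the number of elements of each unary type.

A plan schedules all pairs not contained in $R$. For distinct $a,b\notin R$, say that $a$ *points to* $b$ if $c_k(a)=c(b)$ for some $k$.

- An element $a\notin R$ *owns* the pair $\{a,b\}$ if $b\in R$, or if $a$ points to $b$ and $b$ does not point to $a$.
- An unowned pair $a<b$ outside $R$ belongs to *pass* $\max\{1,p_k(a)\}$, where $k$ is least with $c_k(a)=c(b)$. If there is no such $k$, it belongs to pass $1$.

### 5.3 Three-Stage Compilation

We describe the FBDD as a deterministic program that maintains a set of *pending* requirements. To *visit* a pair $\{a,b\}$, the program reads its binary type and rejects unless $\phi(a,b)\wedge\phi(b,a)$ holds. It then removes the pending requirements of $a$ witnessed by $b$, and those of $b$ witnessed by $a$. Visiting an element $a$ does the same for $b=a$, using the stored unary type.

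**Stage I: obtaining a plan.** Read and store all unary types, rejecting unless those outside $R$ appear in sorted order. Make all requirements of reserved elements pending, and visit all elements and pairs within $R$. In doing so, compare the binary types of $(3i,3i+1)$ and $(3i,3i+2)$ for $0\le i<L$, visiting these two pairs consecutively.

If some comparison is a tie, adopt the default plan. Otherwise interpret the $L$ outcomes as bits. Reject unless they encode a plan that agrees with the unary types, and adopt that plan.

**Stage II: owned pairs.** For each $a\notin R$ in turn, make the requirements $(a,k)$ with $p_k(a)=0$ pending. Visit $a$ and all pairs it owns. Reject if a requirement of $a$ is still pending.

**Stage III: remaining pairs.** For $q=1,\dots,p$, make a pass that inserts the elements of $\Delta\setminus R$ one at a time. Inserting $a$ first makes the requirements $(a,k)$ with $p_k(a)=q$ pending. It then visits the pairs of pass $q$ that join $a$ to elements inserted earlier in this pass. Let $T$ denote the current set of unreserved elements with a pending requirement.

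- If $m\ge3$, insert in the order $\prec_q$. After inserting $a$, reject unless $T\in\mathcal F_q(U)$, where $U$ is the initial segment ending at $a$.
- If $m\le2$, take the first interval of the plan that has an uninserted element and contains at most two elements of $T$. Insert its least uninserted element. Reject if elements remain but no interval qualifies.

Reject if $T\neq\emptyset$ at the end of a pass. After the last pass, accept if no requirement is pending.

**Lemma 8.** *The program accepts only models of $\Gamma$. It defines an FBDD that can be constructed in time $2^{O(B_m(n))}$ and whose accepting paths test every atom.*

*Proof.* No run reads an atom twice. An accepting run reads every atom and checks every instance of $\phi$. In such a run each requirement becomes pending exactly once, and only a witness can remove it. Hence accepted structures are models.

The program stores the unary types explicitly on $R$, and by their counts elsewhere. These data, the plan, the counters and the pending requirements of $R$ take $O(\log n)$ bits. Stage II needs $O(1)$ further bits.

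In Stage III with $m\le2$, each interval contains at most three elements of $T$, and its inserted elements form a prefix. So $O(\log n)$ bits suffice.

For $m\ge3$, the set $T$ without the element being inserted lies in the current family $\mathcal F$. Closure under subsets implies that every member of $\mathcal F$ has at most $\log|\mathcal F|$ elements. Thus there are $O(|\mathcal F|^{m+1})$ possible sets of pending requirements outside $R$.

In both cases there are $2^{O(B_m(n))}$ states, and transitions take polynomial time. The reachable states form the FBDD. ∎

### 5.4 Choosing the Representatives

A deterministic program cannot guess its plan. We therefore write the plan into the model through the labelling of the reserved elements.

*Proof of Theorem 4.* By Lemma 8, it remains to relabel a given model so that it is accepted. A *fork* is a triple $(a,b,b')$ of distinct elements such that $(a,b)$ and $(a,b')$ have different binary types. Choose disjoint forks greedily, stopping if $L$ have been found.

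**Case 1: fewer than $L$ forks are found.** The set $Z$ of remaining elements contains no fork, and $|Z|\ge3$. Reserve the chosen forks, three elements of $Z$, and one representative in $Z$ of each unary type occurring in $Z$. Add further elements until $\rho$ are reserved. Label them by $R$, giving the three elements of $Z$ the labels $0,1,2$. Sort the unreserved elements by unary type.

The first comparison is a tie, so the program adopts the default plan. Every unreserved $a$ lies in $Z$. Since $Z$ has no fork, a witness $b\in Z\setminus\{a\}$ for $(a,k)$ can be replaced by the representative of its unary type. Hence each requirement of $a$ has a witness in $R\cup\{a\}$, and Stage II removes it. The set $T$ stays empty in Stage III.

The requirements of $R$ are pending before the first visit, so they are all removed as well. The program accepts.

**Case 2: $L$ forks are found.** Reserve them and $u$ further elements. Choose a witness $w_k(a)$ for every requirement. On the unreserved elements, draw an arc $a\to w_k(a)$ whenever $w_k(a)$ is unreserved and differs from $a$. Let $G$ consist of the pairs with arcs in both directions. Its maximum degree is at most $m$. Take the partition $G_1,\dots,G_p$ of Proposition 5, or $G_1=G$ if $m\le2$.

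Join two distinct elements if one reaches the other along at most two arcs. This graph has an orientation with out-degree at most $m+m^2$. It is therefore $2(m+m^2)$-degenerate and has a proper colouring $c$ with $\chi$ colours.

Put $c_k(a)=c(w_k(a))$ if $a\to w_k(a)$ is an arc, and $c_k(a)=\bot$ otherwise. Put $p_k(a)=q$ if $\{a,w_k(a)\}$ is an edge of $G_q$, and $p_k(a)=0$ if it is not an edge of $G$. The colouring guarantees that
$$a\to b\ \text{ and }\ c_l(b)=c(a)\quad\Longrightarrow\quad w_l(b)=a.\tag{1}$$

Every unreserved element now has a profile, and the profile counts form a plan. Give the $i$-th fork the labels $3i,3i+1,3i+2$, and the other reserved elements the rest of $R$. Swapping the last two elements of a fork reverses its comparison. We can therefore make the comparisons spell out the plan.

Next label each profile class by its interval. For $m\ge3$, use Proposition 5. For $m\le2$, list the vertices of $G$ component by component, following each path or cycle, and label each class in the order of this list. Stage I then adopts the intended plan.

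Let $a$ be unreserved and $b=w_k(a)$.

- Suppose $p_k(a)=0$. Then $b=a$, or $b\in R$, or $a\to b$ has no reverse arc. In the last case $a$ points to $b$, and by (1) $b$ does not point to $a$. So either $b=a$ or $a$ owns $\{a,b\}$. Hence Stage II succeeds.
- Suppose $p_k(a)=q\ge1$. Then $a$ and $b$ point to each other. By (1), applied to both arcs, the index used to schedule $\{a,b\}$ refers to this very edge. Hence the pair belongs to pass $q$.

Consequently, in pass $q$ a requirement has been removed once its element and its chosen witness have both been inserted. If $U$ is the inserted set, then
$$T\subseteq\partial_{G_q}U.\tag{2}$$
In particular, $T$ is empty at the end of the pass. For $m\ge3$, adding reserved elements to $U$ does not change this boundary. So (2) and Proposition 5 show that every membership test succeeds.

For $m\le2$, let $v$ be the first uninserted vertex of the list. The prefix before $v$ has been inserted, and at most two of its vertices have a neighbour outside it. All inserted elements of the interval of $v$ belong to this prefix. By (2), this interval contains at most two elements of $T$, so some interval always qualifies.

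The requirements of $R$ are removed as in Case 1, and the program accepts. Every step of the relabelling takes polynomial time. ∎

## 6 Layouts of Bounded-Degree Graphs

This section proves Proposition 5. We cover the graph by simple subgraphs and then choose the labels one bit at a time. Each bit is chosen to cut few edges of one subgraph.

### 6.1 Decompositions

We use two results on 2-factors. Every $2r$-regular multigraph decomposes into $r$ of them [18]. For $r\ge1$, every $(2r+1)$-regular multigraph with at most $2r$ bridges has one ([13]; see also [16, Theorem 1.1]).

**Lemma 9.** *Let $G$ have maximum degree at most $m$. The following spanning subgraphs can be found in polynomial time.*

*(a) If $m=2r$: subgraphs $F_1,\dots,F_r$ of maximum degree at most two that partition the edges.*

*(b) If $m\ge3$ is odd: subgraphs $F_1,\dots,F_m$ of treewidth at most two, such that each edge lies in exactly two of them and $F_m$ has maximum degree at most two.*

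*Proof.* The *double* of a graph consists of two copies of it, with $m-\deg(v)$ parallel edges between the copies of each vertex $v$. It is $m$-regular. For (a), decompose the double of $G$ and restrict to $G$.

For (b), put the bridges of $G$ into $F_1$ and $F_2$, and let $Q$ be a component of what remains. The double of $Q$ has at most one bridge, so it has a 2-factor. Restrict this factor to $Q$, and orient it along its paths and cycles. Every vertex then has at most one outgoing edge, and every vertex of degree $m$ in $Q$ has exactly one.

Give the incidence $(v,e)$ colour $m$ if $e$ leaves $v$. The other incidences form a bipartite graph, between the vertices and the edges of $Q$, of maximum degree at most $m-1$. By König's edge-colouring theorem, they can be properly coloured with $1,\dots,m-1$. Put each edge into the two graphs named by the colours of its incidences.

Within $Q$, the graph $F_m$ is the restricted factor. Each vertex has at most one incidence of colour $i$, so each component of $F_i\cap Q$ has at most one cycle. Adding bridges of $G$ creates no cycles. Every nontrivial block of $F_i$ is thus an edge or a cycle, which gives treewidth at most two. Factors and bipartite edge colourings can be found by matching algorithms. ∎

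### 6.2 Balanced Splits

Let $F$ be a graph whose $\nu\ge1$ vertices are partitioned into at most $K$ *cells*. Each cell $X$ has a *target*, equal to $\lfloor|X|/2\rfloor$ or $\lceil|X|/2\rceil$. A *split* assigns a bit to each vertex so that each cell receives its target number of ones. A *cover* of the split is a vertex set that meets every edge whose ends receive different bits.

**Lemma 10.** *A split and a cover $S$ with the following bounds can be found in polynomial time.*

*(a) If $F$ has treewidth at most two, one can achieve $|S|=O(K\log(2+\nu/K))$.*

*(b) If $F$ has maximum degree at most two, one can achieve $|S\cap X|=O(\log^2(2\nu))$ for every cell $X$.*

Part (a) follows the method of [3], with separators in place of cuts. Part (b) adds a budget for each cell, which we need for odd $m$.

*Proof.* We maintain a set $S$ and values $z(v)\in[0,1]$. The values are constant on each component of $F-S$ and sum to $|X|/2$ on each cell $X$. Initially $S=\emptyset$ and $z\equiv1/2$. Vertices keep their values once they enter $S$. A *piece* is a component of $F-S$ whose value is neither $0$ nor $1$.

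Suppose that some pieces lie within a union of $d$ cells. Keeping these cell sums fixed imposes $d$ linear equations on their values. A vertex of the resulting polytope has at most $d$ fractional coordinates. Moving to such a vertex, which we call *rounding*, leaves at most $d$ of the pieces.

We run phases $\ell=2^{\lceil\log\nu\rceil},\dots,4,2,1$. At the start of phase $\ell$, all pieces have at most $\ell$ vertices. The phase eliminates the *long* pieces, those with more than $\ell/2$ vertices.

For (a), round the long pieces. At most $\min\{K,2\nu/\ell\}$ remain. A graph of treewidth at most two has a set of at most three vertices whose removal leaves components of at most half its size. Add such a set from each long piece to $S$. Summing over the phases gives
$$|S|\le3\sum_\ell\min\{K,2\nu/\ell\}=O(K\log(2+\nu/K)).$$

For (b), divide the phase into rounds. Let $\mathcal D$ be a set of cells whose union contains all long pieces, initially all nonempty cells. A round begins by rounding, so that at most $|\mathcal D|$ long pieces remain. A cell becomes *full* once it has contributed six vertices to $S$ in this round. Treat each of these pieces once.

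- For a path, add a middle vertex to $S$ if its cell is not full. Otherwise walk outwards from it in each direction in turn, and add the first vertex whose cell is not full, if there is one.
- For a cycle, do nothing if all its cells are full. Otherwise add a vertex from a cell that is not full, and treat the remaining path as above.

Any resulting piece that is still long lies entirely in full cells. At most $3|\mathcal D|$ vertices were added, so at most $|\mathcal D|/2$ cells are full. Take these as the next $\mathcal D$. After at most $1+\log\nu$ rounds no long piece remains. Each cell contributes at most six vertices per round, which gives the bound in (b).

After the last phase, all values outside $S$ are bits. If $A$ of them equal one in the cell $X$, then $A\le|X|/2\le A+|S\cap X|$. The two bounds are integers, so the target also lies between them. We can therefore choose the bits on $S\cap X$ to meet it.

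Each rounding multiplies the common denominator of the values by an integer determinant with polynomially many bits. The procedure thus runs in polynomial time. ∎

### 6.3 Choosing the Labels

*Proof of Proposition 5.* Take the graphs $F_i$ from Lemma 9. Number the bits of a label starting from the *least* significant one. Each position will be allotted to one of the $F_i$. Write $x_i(a)$ for the string of the bits of $a$ allotted to $F_i$, in order of position.

We assign the bits to the vertices position by position. At each step, a cell consists of the vertices of one $V_j$ that have received a given string so far. We maintain that its size equals the number of labels in $I_j$ with those low bits. Since $I_j$ is an interval, the next bit alternates along these labels. The number of ones required in the cell is therefore a legitimate target.

Suppose that the next position is allotted to $F_i$. Group the vertices by the part $s$ of $x_i$ assigned so far. Each group is a union of cells. Apply Lemma 10 to the subgraph of $F_i$ induced by the group, and call the cover $S_{i,s}$. After the last position, each $V_j$ is labelled bijectively by $I_j$. Moreover:

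> (∗) If $ab$ is an edge of $F_i$, and $x_i(a)\ne x_i(b)$ have longest common prefix $s$, then $ab$ meets $S_{i,s}$.

Each order will sort the labels lexicographically by a *key*, breaking ties numerically. Let $U$ be an initial segment whose last element has key $\kappa$. If $a\in U$ and $b\notin U$, then $\kappa$ lies between their keys. So the longest common prefix of these keys is a prefix of $\kappa$.

**Even $m=2r$.** Let $h=\lceil(\log n)/r\rceil$, and allot $rh$ positions cyclically to $F_1,\dots,F_r$. Put $p=r$ and $G_i=F_i$, and let $\prec_i$ have key $x_i$. Use Lemma 10(a) at every step.

If $|s|=\ell<h$, the group of $s$ has at most $M2^{(r-1)(\ell+1)}$ cells and at most $2^{rh-\ell}$ vertices. Therefore
$$|S_{i,s}|=O\big(2^{(r-1)\ell}(h-\ell)\big).$$

Let $\Lambda_\ell$ be the set of labels whose keys agree with $\kappa$ on the first $\ell$ bits, so $|\Lambda_\ell|\le2^{rh-\ell}$. By (∗), each element of $\partial_{G_i}U\setminus\Lambda_{\ell+1}$ lies on an edge of $F_i$ that meets $S_{i,s}$ for some prefix $s$ of $\kappa$ with $|s|\le\ell$. Since $r\ge2$, summing over these prefixes gives
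$$|\partial_{G_i}U\setminus\Lambda_{\ell+1}|\ \le\ t_\ell:=\gamma\,2^{(r-1)\ell}(h-\ell)$$
for an integer $\gamma\ge1$ depending only on $m$ and $M$. Let $\mathcal F_i(U)$ consist of all $T\subseteq\Delta$ with $|T\setminus\Lambda_{\ell+1}|\le t_\ell$ for every $0\le\ell<h$.

Such a set is determined by a subset of $\Lambda_h$ and, for each $\ell<h$, at most $t_\ell$ elements of $\Lambda_\ell\setminus\Lambda_{\ell+1}$. Choosing at most $t\ge1$ elements out of $\nu$ takes $O(t\log(2+\nu/t))$ bits. Hence
$$\log|\mathcal F_i(U)|\le2^{(r-1)h}+\sum_{\ell<h}O\big(2^{(r-1)\ell}(h-\ell)^2\big)=O\big(2^{(r-1)h}\big)=O\big(n^{1-2/m}\big).$$

**Odd $m$.** Let $h=\lceil(\log n)/m\rceil$ and $N=2^h\le2n^{1/m}$. Allot the first $h$ positions to $F_1$, the next $h$ to $F_2$, and so on.

For $i<m$, each group has at most $MN^{i-1}\le MN^{m-2}$ cells. Lemma 10(a) then gives $|S_{i,s}|=O(N^{m-2}\log n)$. For $i=m$, use Lemma 10(b).

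Put $p=\binom m2$. For $i<j$, take $F_i\cap F_j$ as an edge class, with the concatenation $x_ix_j$ as its key. Consider an edge $ab$ of this class with $a\in U$ and $b\notin U$. We distinguish three cases by the longest common prefix of the two keys.

1. The prefix is all of $\kappa$. At most $N^{m-2}$ labels have this key.
2. The prefix is $s$, with $|s|<h$. By (∗) the edge meets $S_{i,s}$, which has size $O(N^{m-2}\log n)$ because $i<m$.
3. The prefix is $ys$, with $|y|=h$ and $|s|<h$. By (∗) the edge meets $S_{j,s}$ in a vertex with $x_i=y$. If $j<m$, the bound of the previous case applies. If $j=m$, at most $MN^{m-2}$ cells of the group have $x_i=y$, and each contains $O(\log^2n)$ vertices of $S_{m,s}$.

There are $O(\log n)$ prefixes of $\kappa$, and the degrees are bounded. So the boundary has at most $\gamma N^{m-2}\log^3n$ elements, for a constant $\gamma$ depending only on $m$ and $M$. Take as the family all sets of at most this size. It has $2^{O(n^{1-2/m}\log^4n)}$ members.

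In both cases the orders and families are independent of $G$, and the edge partition is independent of $V_1,\dots,V_M$. The time bounds follow from Lemmas 9 and 10. ∎

## 7 Consequences

Subexponential size does not depend on the normal form.

**Corollary 11.** *For every $\mathbf{FO}^2$ sentence $\Gamma$ there is $\varepsilon>0$ such that $(\Gamma,\Delta)$ is encoded up to isomorphism by a d-DNNF of size $2^{O(n^{1-\varepsilon})}$ over the original atoms.*

*Proof.* The standard reduction to SNF names each quantified subformula by a new predicate and adds its definition. The models of the resulting sentence are the unique expansions of the models of $\Gamma$ (see [17, Section 3.3]). Apply Theorem 4, and replace each test of a new atom by an $\vee$-gate. This gives a DNNF for the reducts of the accepted structures.

Suppose that the two children of such a gate had a common satisfying assignment. Prepending a path from the root would give two different accepted structures with the same reduct, since accepting paths test every atom. This contradicts uniqueness, so the DNNF is deterministic. ∎

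**Remark 12.** Theorem 4 also holds if some of the $m$ conjuncts have the form $\forall x\exists^{=1}y\,\psi_k$. Let the program reject whenever it visits a witness of such a requirement while the requirement is not pending. Accepted structures then have exactly one witness for it. In Section 5.4, the unique witness is visited while the requirement is pending, so the relabelled model is still accepted.

All benchmark sentences of [17] except `u4-b3` have at most two existential conjuncts. By Theorem 4, they have polynomial-size encodings up to isomorphism. The exception describes three disjoint symmetric edge relations, none with an isolated vertex, together with a proper 4-colouring of their union. Theorem 4 gives size $2^{O(n^{1/3}\log^4n)}$ for it.

For even $n$, size $2^{\Omega(n^{1/3})}$ is also necessary. The models with fewest true atoms are the coloured triples of disjoint perfect matchings. Between two fixed halves of the domain, these triples are the $3\times\frac n2$ Latin rectangles. By M. Hall's classical bound there are at least $\frac n2!\,(\frac n2-1)!\,(\frac n2-2)!=n^{3n/2}2^{-O(n)}$ of them. The proof of Theorem 2 now applies, with the colours also forgotten after minimization.

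## 8 Conclusion and Discussion

We determined how much symmetry breaking can save, in the worst case, when compiling SNF sentences. Up to two existential conjuncts give polynomial size. With $m\ge3$ conjuncts, the logarithm of the worst-case size is $n^{1-2/m}$, up to a constant factor for even $m$ and a factor $O(\log^4n)$ for odd $m$. We do not know whether the latter factor can be removed. The results are asymptotic: the number of profiles makes the constants large, and the compiler has not been implemented.

Theorem 4 has no analogue for three variables. Triangle-freeness requires nondeterministic read-once branching programs of size $2^{\Omega(n^2)}$ [15]. The disjunction of the $n!$ relabellings of an FBDD that encodes it up to isomorphism is such a program. That FBDD must therefore have size $2^{\Omega(n^2)}$ as well.

Three further questions remain open. Our reading order depends on the plan, and it is unclear whether a single order achieves the same bounds. Our circuits may accept several copies of a model, and requiring exactly one may cost much more. Finally, the exponent $1-2/m$ is a worst-case value, and it would be interesting to compute the exponent of an individual sentence.

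## References

[1] N. Alon and M. Capalbo. Optimal universal graphs with deterministic embedding. *SODA*, 2008. See also: Sparse universal graphs for bounded-degree graphs. *Random Structures & Algorithms* 31, 2007.

[2] N. Alon, N. Dodson, C. Jackson, R. McCarty, R. Nenadov and L. Southern. Universality for graphs with bounded density. arXiv:2311.05500.

[3] N. Alon and A. Graur. Efficient splitting of measures and necklaces. arXiv:2006.16613.

[4] A. Jabal Ameli, J. Nederlof and S. Wang. Improved space-time tradeoffs for permutation problems via extremal combinatorics. arXiv:2604.05661.

[5] M. Anders, S. Brenner and G. Rattan. The complexity of symmetry breaking beyond lex-leader. arXiv:2407.04419.

[6] A. Bart, F. Koriche, J.-M. Lagniez and P. Marquis. Symmetry-driven decision diagrams for knowledge compilation. *ECAI*, 2014.

[7] M. Codish, M. Janota and P. J. Stuckey. Compact partial symmetry breaking for graph search problems. arXiv:2609.21555.

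[8] J. Crawford, M. Ginsberg, E. Luks and A. Roy. Symmetry-breaking predicates for search problems. *KR*, 1996.

[9] J. Dallant and L. Kozma. Improved space-time tradeoff for TSP via extremal set systems. arXiv:2604.05645.

[10] M. Dančo, M. Janota, M. Codish and J. J. Araújo. Complete symmetry breaking for finite models. *AAAI*, 2025.

[11] A. Darwiche. Decomposable negation normal form. *Journal of the ACM* 48, 2001.

[12] A. Darwiche and P. Marquis. A knowledge compilation map. *Journal of Artificial Intelligence Research* 17, 2002.

[13] D. Hanson, C. O. M. Loten and B. Toft. On interval colourings of bi-regular bipartite graphs. *Ars Combinatoria* 50, 1998.

[14] M. Jerrum and M. Snir. Some exact complexity results for straight-line computations over semirings. *Journal of the ACM* 29, 1982.

[15] S. Jukna and G. Schnitger. Triangle-freeness is hard to detect. *Combinatorics, Probability and Computing* 11, 2002.

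[16] A. V. Kostochka, A. Raspaud, B. Toft, D. B. West and D. Zirlin. Cut-edges and regular factors in regular graphs of odd degree. arXiv:1806.05347.

[17] Q. Meng, J. Pu, H. Niu, Y. Wang, Y. Wang and O. Kuželka. On knowledge compilation for two-variable first-order logic. *SAT*, 2026. arXiv:2605.11796.

[18] J. Petersen. Die Theorie der regulären graphs. *Acta Mathematica* 15, 1891.

[19] I. Pratt-Hartmann. Complexity of the two-variable fragment with counting quantifiers. *Journal of Logic, Language and Information* 14, 2005.
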